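# The Price of Periodic Control Signaling for the Delay Violation Probability of 5G HARQ

Claude

*Autonomous unpublished manuscript*

**Abstract.** In slot-based 5G links with hybrid automatic repeat request (HARQ), periodic control signaling (CS) raises the delay violation probability (DVP). We ask how much could be gained by placing the same fraction of control slots differently. We consider a stable link with Bernoulli arrivals, an unlimited buffer, retransmission priority and at most $M$ attempts per packet. Let $\pi_0$ be the probability that a packet does not wait. With immediate feedback, no fixed pattern brings a waiting-delay tail below $\pi_0$ times its periodic value, or the DVP below $\pi_0/M$ times its periodic value. The factor $M$ is sharp. For every round-trip time, we bound the gain by a constant that is uniform over all fixed patterns and all targets with periodic DVP at most $1/2$. As the arrival rate approaches capacity, this bound limits the reduction to $1-\sqrt e/2<18\%$. At targets that leave no spare slot for the last feasible attempt, however, periodic CS can be far from optimal. For parallel HARQ, under a load condition and for delay budgets below the CS period, we determine the optimal DVP at these targets up to an explicit remainder. In a worked example it is more than 2.7 times smaller than the periodic DVP.

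## I. Introduction

Ultra-reliable low-latency services specify a delay target together with the fraction of packets that may miss it. This fraction, the DVP, depends on decoding errors, on queueing, and on the time that HARQ spends waiting for feedback. It also depends on the slots that carry control signals instead of data.

Seo et al. [1] model all of these effects for parallel HARQ processes. They reserve every $\xi$-th slot for CS and find that, at tight targets, these slots contribute to a DVP floor that more radio resources do not remove. They vary the amount of CS but always space it evenly.

Whether even spacing is the right choice is not obvious. It keeps backlogs small. But the DVP counts a very late packet only once, so it might pay to concentrate the damage on a few packets. In addition, a HARQ packet needs several slots spaced one round trip apart, and losing any of them can be enough to miss the target. This paper studies the *price of periodicity*: the ratio between the DVP under periodic CS and the smallest DVP attainable with the same overhead.

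### A. Related Work

One line of work evaluates delay for a given slot configuration. HARQ with decoding and feedback delays is analyzed in [2], and periodic CS is added in [1]. Delay-tail bounds for a given service process are refined in [3], and selected frame and control configurations are compared in [4]. These studies do not give a converse over all placements.

A second line optimizes over schedules. Hajek [5] proved that regular admission sequences minimize the mean queue length of an exponential server. Altman, Gaujal and Hordijk [6], [7] extended his multimodularity method to server vacations and to increasing convex costs. The DVP is not a convex cost, and the conclusion of that theory is false for it, as the examples in Section III-B show.

A third line compares a modulated queue or risk process with its averaged version. Rolski [8] does so by convexity. Asmussen et al. [9] order the tails for Markov modulation under monotonicity assumptions. Asmussen and Rolski [10] show that a periodic environment leaves the asymptotic decay rate unchanged, and give bounds whose constants depend on the environment. Our question needs bounds that are uniform over patterns, because the pattern may be tailored to the target and have an arbitrarily long period.

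### B. Contributions

We use the protocol of [1] with an unlimited buffer and analyze it without approximation.

1. For immediate feedback, we show that periodic CS minimizes every waiting-delay tail over fixed patterns up to the factor $1/\pi_0$. For the DVP the factor is $M/\pi_0$, and $M$ cannot be improved (Theorem 3).
2. We prove a non-asymptotic lower bound on the workload tail with the exact decay rate and a prefactor independent of the pattern (Lemma 4). For every fixed round-trip time, it bounds the heavy-traffic price of periodicity by $2/\sqrt e<1.22$ at all targets with periodic DVP at most $1/2$ (Theorem 5).
3. For parallel HARQ at zero-slack targets below the CS period, and under a load condition, we find the optimal DVP up to an explicit remainder. We give two placements that approach it and bound the excess of periodic CS from both sides (Theorem 6).

Section II gives the model and Section III the results. Section IV evaluates them and Section V concludes. The proofs are in the appendices.

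## II. System Model

Slots have duration $T$. At the start of slot $t$, a packet arrives ($A_t=1$) with probability $f\in(0,1)$, independently across slots. Its $n$-th attempt, if made, fails with probability $p_n$, independently of everything else, where $p_1\ge\dots\ge p_M$. After $M$ failures it is discarded. Put

$$q_0=1,\qquad q_n=p_1\cdots p_n,\qquad w_n=q_{n-1}-q_n ,$$

and assume $q_M<1$. Thus $w_n$ is the probability of success at attempt $n$. The data load is $\rho=f\sum_{n=0}^{M-1}q_n$.

The round-trip time is an integer $R=1+\tau_{\rm d}+\tau_{\rm f}$, where $\tau_{\rm d}$ and $\tau_{\rm f}$ are the decoding and feedback delays in slots. If an attempt other than the $M$-th fails in slot $t$, a retransmission becomes *pending* in slot $t+R$. Each data slot carries the oldest pending retransmission if there is one, and otherwise the oldest packet not yet sent. The buffer and the number of HARQ processes are unlimited. The waiting delay $\tau_{\rm w}$ is the number of slots from arrival to the first attempt.

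A *pattern* is a fixed sequence $c=(c_t)$ of any finite period, with $c_t=1$ in control slots and $c_t=0$ in data slots. All patterns have control density $b=1/\xi$, for an integer $\xi\ge2$. *Periodic CS*, written $c^\circ$, uses the multiples of $\xi$. We set

$$s=1-b,\qquad \beta=s-\rho,\qquad \pi_0=\frac{\beta}{1-f},$$

and assume stability, $\beta>0$. Probabilities refer to the steady state, with the phase of the pattern uniformly distributed unless stated otherwise.

A delay target $d$ gives the budget $J=\lfloor d/T-1-\tau_{\rm d}\rfloor$, which we take to be nonnegative. A packet violates the target if it is discarded, or if its successful attempt comes more than $J$ slots after its arrival. Hence the DVP is

$$\mathcal D(c)=q_M+\mathcal L(c),$$

where $\mathcal L(c)$ is the probability of late delivery. For any sequence $x$ we write $x[u,t)=\sum_{i=u}^{t-1}x_i$.

## III. Control Placement and the DVP

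### A. Workload representation

Let $X_t\in\{0,\dots,M\}$ be the number of attempts used by the packet arriving in slot $t$, with $X_t=0$ if none arrives. The $X_t$ are i.i.d. with mean $\rho$. Define

$$V_t=\sup_{u\le t}\{X[u,t)+c[u,t)-(t-u)\},\qquad \bar V_t=\sup_{u\le t}\{X[u,t)-s(t-u)\}.$$

Then $V_{t+1}=(V_t+X_t+c_t-1)^+$. For $R=1$, $V_t$ is the number of attempts outstanding just before slot $t$. The process $\bar V$ replaces the pattern by its average. A packet is *in flight* from its first attempt to its last.

**Lemma 1.** *For every $R$ and every pattern:*

1. *At most $R$ packets are in flight.*
2. *$\mathbb P(\tau_{\rm w}=0)=\pi_0$.*
3. *Let $\nu_t$ count the data slots among $t,\dots,t+J$. Put $H_0=(R-1)(M-1)$ and $H_1=H_0+1+(M-1)(2R-1)$. A packet arriving in slot $t$ makes its last attempt after slot $t+J$ if $V_t\ge\nu_t+H_0$, and by slot $t+J$ if $V_t\le\nu_t-H_1$.*

For an integer $k\ge1$, put $U_t=V_t+c[t,t+k)$. Under periodic CS, this is a randomly rounded version of the averaged queue. The rounding idea goes back to Hajek [5].

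**Lemma 2.** *For every integer $x$,*

$$\mathbb P_{c^\circ}(U_t>x)=\mathbb E\min\{1,(\bar V_t+kb-x)^+\}.$$

Both lemmas are proved in Appendix A.

### B. Immediate feedback

We begin with $R=1$. Apart from the buffer limit, this is the queue from which [1] computes its waiting delay.

**Theorem 3.** *Let $R=1$. For every pattern $c$, every $k\ge1$ and every delay target,*

$$\mathbb P_c(\tau_{\rm w}\ge k)\ge\pi_0\,\mathbb P_{c^\circ}(\tau_{\rm w}\ge k),\qquad \mathcal L(c)\ge\frac{\pi_0}{M}\,\mathcal L(c^\circ).$$

*In particular, $\mathcal D(c)\ge(\pi_0/M)\,\mathcal D(c^\circ)$.*

The proof is in Appendix B. When $p_1=0$, nothing is retransmitted and $R$ is irrelevant. So for every $R$, the error-free floor satisfies

$$\mathcal D(c)\ge\Big(1-\frac{b}{1-f}\Big)\mathcal D(c^\circ).\tag{1}$$

*The factor $M$ is sharp.* Define the *comb* $c^L$ to have period $L\xi$ and control slots $0,R,\dots,(L-1)R$. Take any $R$, let every packet succeed exactly at attempt $M$, and let $J=(M-1)R$ and $\xi>MR$.

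As $f\to0$, a packet meets no other packet with probability tending to one. It is then late exactly when one of $t,t+R,\dots,t+J$ is a control slot. Therefore

$$\mathcal D(c^\circ)\to Mb,\qquad \mathcal D(c^L)\to b\,\frac{L+M-1}{L}.$$

The ratio approaches $M$ for large $L$, while $\pi_0$ approaches one for large $\xi$.

*Periodic CS is not exactly optimal even for the waiting delay.* Let $R=1$ and $\xi=3$, with two attempts for every packet. For a lone packet arriving in slot $0,\dots,5$, count the later slots in which a new arrival would wait at least two slots.

- With control slots $\{0,3\}$ modulo 6, the counts are $2,1,1,2,1,1$, so $\mathbb P(\tau_{\rm w}\ge2)=8f/6+O(f^2)$.
- With control slots $\{0,2\}$ modulo 6, they are $2,1,1,0,1,2$, so the probability is $7f/6+O(f^2)$.

### C. Arbitrary round-trip time

Theorem 3 weakens near capacity, where $\pi_0\to0$. A different argument covers that regime for every $R$.

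Let $\theta>0$ solve $\mathbb E e^{\theta(X-s)}=1$. It exists because $\mathbb EX<s$ and $\mathbb P(X>s)=f>0$. Put $\Lambda=e^{\theta(X-s)}-1$ and $h(\lambda)=(1+\lambda)\log(1+\lambda)-\lambda$. Define

$$\delta=\mathbb E[\Lambda X],\qquad I=\mathbb E h(\Lambda)=\theta(\delta-\beta),$$

$$I'=\mathbb E[h(\Lambda);\Lambda<0]+\tfrac12\mathbb E[\Lambda^2;\Lambda\ge0].$$

Since $0<I\le I'$, the constants $\kappa=1-\beta/\delta$ and $r=I/I'$ lie in $(0,1]$. Finally, let

$$\gamma=\exp\Big(\frac{r-1/2}{\kappa}-\frac12-\frac{\theta M}{r}\Big).$$

None of these constants depends on the pattern or the target.

**Lemma 4.** *Let $c$ be any pattern. Let $y_t$ be nonnegative integers that repeat with the period of $c$ and have average $K$. Then*

$$\mathbb P_c(V_t\ge y_t)\ge\kappa\min\{1,\gamma e^{-\theta K}\}.$$

The proof, in Appendix C, follows a concave functional of the workload distribution. A data slot can lower this functional by at most a fixed amount, wherever the slot is placed. Arrivals raise it faster when the tail is steep. Balancing the two effects limits how small the tail can be on average.

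**Theorem 5.** *For every $R$, every pattern $c$ and every target with $\mathcal D(c^\circ)\le1/2$,*

$$\mathcal L(c)\ge\Gamma\,\mathcal L(c^\circ),\qquad \mathcal D(c)\ge\Gamma\,\mathcal D(c^\circ),\qquad \Gamma=\min\{1,\,2\kappa,\,\kappa\gamma e^{-4\theta MR}\}.$$

*If $f$ increases to the stability limit with $R$, $\xi$ and $p_1,\dots,p_M$ fixed, then $\Gamma\to\sqrt e/2$.*

The proof is in Appendix D.

### D. Parallel HARQ at zero slack

A target has *zero slack* if $J=(m-1)R$. Attempt $m$ is then on time only if the packet is never held up. The relevant benchmark is

$$\mathcal D^*=q_m+w_m(1-\pi_0).$$

We consider two ways to keep CS away from retransmissions. The first is the comb. No retransmission becomes pending $R$ slots after a control slot, so that slot is a safe place for the next one.

The second is the *yielding rule*. A control signal falls due at each multiple of $\xi$ and is served after pending retransmissions but before new packets. This rule is not a fixed pattern, but it has the same overhead and uses only the HARQ feedback.

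**Theorem 6.** *Let $R\ge2$, $2\le m\le M$ and $J=(m-1)R<\xi$. Put $p=p_1$ and assume $f+p<1-1/R$. Choose $z>1$ with $(1-f+fz)(1-p+pz)\le z^{1-1/R}$, and set*

$$\eta=(1-p+pz)^R z^{-(R-1)^2/R},\qquad \varepsilon=\frac{1+\xi p}{(\xi-J)(1-f)}.$$

1. *Every pattern, and also the yielding rule, has DVP at least $\mathcal D^*$.*
2. *The yielding rule has DVP at most $\mathcal D^*+\eta$, and $\mathcal D(c^L)\le\mathcal D^*+\eta+R/(fL\xi)$. Hence $\mathcal D^*\le\inf_c\mathcal D(c)\le\mathcal D^*+\eta$.*
3. *Periodic CS satisfies*

$$(1-\varepsilon)(m-1)b\,w_m\;\le\;\mathcal D(c^\circ)-\mathcal D^*\;\le\;\frac{(m-1)b\,w_m}{1-p}+\eta .$$

The proof is in Appendix E. A suitable $z$ exists by comparing derivatives at $z=1$.

The theorem splits the cost of CS into two parts. The term $w_mb/(1-f)$ inside $\mathcal D^*$ comes from delayed first attempts, and no pattern avoids it. The additional term of about $(m-1)b\,w_m$ comes from blocked retransmissions, and it is avoidable. When $p\ll b$, $J\ll\xi$, and $\varepsilon$ and $\eta/\mathcal D^*$ are small, the price of periodicity is close to $1+(m-1)(1-f)$.

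## IV. Numerical Evaluation

All values below are evaluations of the proved bounds. We use $f=1/3$ and $\xi=80$, as in [1].

### A. Where placement matters little

By (1), no pattern lowers the error-free floor by more than $1.9\%$, at any target. If $R=1$ and $p_1\le0.1$, then $\pi_0>0.925$. No pattern then lowers any waiting-delay tail by more than $7.5\%$.

### B. Where placement matters

Take $R=8$, $M=4$ and $p_n=10^{-3}$ for all $n$. The value $z=400$ is admissible and gives $\eta<2\cdot10^{-15}$. Table I shows the resulting bounds.

**Table I. DVP at zero-slack targets.**

| $m$ | $J$ | Optimal pattern, or yielding rule | Periodic CS | Ratio at least |
|---|---|---|---|---|
| 2 | 8 | $[2.02,2.03]\cdot10^{-5}$ | $[3.24,3.28]\cdot10^{-5}$ | 1.59 |
| 3 | 16 | $[2.02,2.03]\cdot10^{-8}$ | $[4.45,4.53]\cdot10^{-8}$ | 2.19 |
| 4 | 24 | $[2.02,2.03]\cdot10^{-11}$ | $[5.66,5.78]\cdot10^{-11}$ | 2.78 |

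The optimum over patterns is an infimum, which long combs reach up to $\eta$. Such combs leave long intervals without CS, and an application may not tolerate this. The yielding rule obtains the same guarantee while keeping the due times periodic.

## V. Conclusion

Periodic CS does not minimize the DVP, but its loss can be bounded uniformly over fixed patterns. With immediate feedback the price is at most $M/\pi_0$, and the factor $M$ is sharp. In heavy traffic it is at most $2/\sqrt e$ for each fixed round-trip time, at targets with periodic DVP at most $1/2$. At zero slack, under the conditions of Theorem 6, the avoidable loss comes from blocked retransmissions, up to the stated remainder.

Three limitations remain. We do not know whether $\sqrt e/2$ can be replaced by one. For $R\ge2$ at moderate load, $\Gamma$ is conservative, and we have not shown that $M$ is the worst-case price. Finally, $\eta$ is too large to be informative for very short round trips, such as $R=2$ at $f=1/3$.

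## References

[1] S. Seo, V. N. Moothedath, N. Mehrnia, N. Petreska, B. Kloiber, and J. Gross, "Delay violation probability modeling for 5G systems with HARQ operation," arXiv:2607.06169, 2026.

[2] V. N. Moothedath, S. Seo, N. Petreska, B. Kloiber, and J. Gross, "Delay analysis of 5G HARQ in the presence of decoding and feedback latencies," arXiv:2502.08789, 2025.

[3] W. Fan et al., "Monotone refinement of stochastic packet-delay tail bounds via exact queue dynamics," arXiv:2611.40841, 2026.

[4] M. C. Lucas-Estañ et al., "5G network architecture and configuration choices to support teleoperated driving at scale," arXiv:2606.17654, 2026.

[5] B. Hajek, "Extremal splittings of point processes," *Math. Oper. Res.*, vol. 10, 1985.

[6] E. Altman, B. Gaujal, and A. Hordijk, "Optimal open-loop control of vacations, polling and service assignment," *Queueing Syst.*, vol. 36, 2000.

[7] E. Altman, B. Gaujal, and A. Hordijk, *Discrete-Event Control of Stochastic Networks: Multimodularity and Regularity*. Springer, 2003.

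[8] T. Rolski, "Queues with non-stationary input stream: Ross's conjecture," *Adv. Appl. Probab.*, vol. 13, 1981.

[9] S. Asmussen, A. Frey, T. Rolski, and V. Schmidt, "Does Markov-modulation increase the risk?" *ASTIN Bull.*, vol. 25, 1995.

[10] S. Asmussen and T. Rolski, "Risk theory in a periodic environment: The Cramér–Lundberg approximation and Lundberg's inequality," *Math. Oper. Res.*, vol. 19, 1994.

[11] J. F. C. Kingman, "A martingale inequality in the theory of queues," *Proc. Cambridge Philos. Soc.*, vol. 60, 1964.

## Appendix A: Proofs of Lemmas 1 and 2

**Lemma 1, part 1.** Consider a data slot that is idle or starts a new packet. No retransmission is pending, so every other packet in flight was sent in one of the preceding $R-1$ slots. There are at most $R-1$ such packets, with at most $H_0$ attempts left between them. The number in flight grows only when a packet starts, which proves part 1.

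**Steady state.** Let $\tilde V_t$ count the attempts still to be made by packets that arrived before slot $t$. Start it and the recursion for $V$ from zero. Then

$$V_t\le\tilde V_t\le V_t+H_0.\tag{2}$$

The lower bound holds because a data slot serves at most one attempt. The upper bound follows by induction. After an idle data slot, $\tilde V_{t+1}\le H_0$. After any other slot, $\tilde V_{t+1}=\tilde V_t+X_t+c_t-1$.

Since $\beta>0$, (2) makes the countable Markov chain of the protocol, including the phase, tight. The empty state is reachable from every state. So a unique steady state exists, and it satisfies (2).

**Part 2.** The fractions of slots used for data and control are $\rho$ and $b$, so a slot is idle with probability $\beta$. Call a slot *open* if it is a data slot with no pending retransmission and no earlier packet waiting. Being open is independent of $A_t$, and a slot is idle exactly when it is open and $A_t=0$. Thus a slot is open with probability $\beta/(1-f)$. An arrival has $\tau_{\rm w}=0$ exactly when its slot is open.

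**Part 3.** Suppose $i$ data slots pass, starting from $t$, before the packet's first attempt. All of them serve older packets, and at most $H_0$ older attempts remain afterwards. By (2), $V_t-H_0\le i\le V_t+H_0$. The lower bound gives the first claim.

After a failed attempt, at most $R-1$ data slots pass before the retransmission becomes pending. At most $R-1$ others are then ahead of it. Each further attempt therefore takes at most $2R-1$ data slots. The packet finishes within $V_t+H_1$ data slots, which gives the second claim. ∎

**Lemma 2.** There is a variable $\phi$, uniform on $\{0,b,\dots,1-b\}$ and independent of $X$, such that $c^\circ[t+k-j,t+k)=\lfloor jb+\phi\rfloor$ for all $j\ge0$. Hence

$$U_t=\sup_{j\ge0}\big\lfloor X[t-j,t)-j+(j+k)b+\phi\big\rfloor=\lfloor\bar V_t+kb+\phi\rfloor .$$

Since $\bar V_t+kb-x$ is a multiple of $b$, averaging over $\phi$ gives the formula. ∎

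## Appendix B: Proof of Theorem 3

For $R=1$, a packet arriving in slot $t$ has $\tau_{\rm w}\ge k$ exactly when $U_t>k-1$. With $k=J+1$, a packet that succeeds at attempt $n$ is late exactly when $U_t>k-n$. If $n>k$, it is late under every pattern. It therefore suffices to prove, for $1\le n\le k$ and $x=k-n$,

$$\beta\,\mathbb P_{c^\circ}(U_t>x)\le n(1-f)P,\qquad P:=\mathbb P_c(U_t>x).\tag{3}$$

Split time into cycles, each running from a zero of $\bar V$ to just before the next zero. For a cycle starting at $u$, let $t$ be its first slot at which $\bar V$ is maximal. *Select* $[u,t]$ if the excess $\bar V_t+kb-x$ is positive.

Let $\lambda$ be the mean number of selected intervals per slot, and $\Omega$ their mean total excess per slot. A zero of $\bar V$ requires an arrival-free preceding slot, so $\lambda\le1-f$. We show that $\Omega$ lies between the two sides of (3).

**Lower bound.** Let $Z$ be the walk with increments $Z_{t+1}-Z_t=X_t-s$, and put

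$$\iota_t=\Big(Z_t-\sup_{v>t}Z_v\Big)^+=\sup_{v\ge t}Z_v-\sup_{v\ge t+1}Z_v .$$

Then $0\le\iota_t\le1$, and stationarity gives $\mathbb E\iota_t=\beta$. Also, $\iota_t$ depends only on $X_t,X_{t+1},\dots$, so it is independent of $\bar V_t$.

The intervals $(Z_t-\iota_t,Z_t]$ are disjoint, and $\bar V-Z$ is constant within a cycle. So with $v_t=\bar V_t+kb-x$, the intervals $(v_t-\iota_t,v_t]$ of one cycle are disjoint. Their parts above zero have lengths $\min\{\iota_t,v_t^+\}$, which sum to at most the cycle maximum of $v_t^+$. By Lemma 2,

$$\Omega\ge\mathbb E\min\{\iota_t,v_t^+\}\ge\mathbb E\big[\iota_t\min\{1,v_t^+\}\big]=\beta\,\mathbb P_{c^\circ}(U_t>x).$$

**Upper bound.** Now use the pattern $c$. For a selected interval, put

$$e(u,t)=X[u,t)-(t-u)+c[u,t+k)-x .$$

Selection depends only on $X$. Averaging $e(u,t)$ over the phase of $c$ gives $\bar V_t+kb-x$. Thus the mean total of $e$ per slot is also $\Omega$.

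Let $C_u=c[u,u+k-1)$ and $U'_u=V_u+C_u$. The recursion for $V$ gives $U_t-x\ge V_u+e(u,t)$. Since $(U'_u-x)^+\le V_u+(C_u-x)^+$,

$$e(u,t)\le\big[(U_t-x)^+-(U'_u-x)^+\big]+(C_u-x)^+.\tag{4}$$

Apply $(\cdot-x)^+$ to the integer sequence $\dots,U'_t,U_t,U'_{t+1},\dots$. We have $U_t\ge U'_t$ and $U'_{t+1}\ge U_t+X_t-1$. The resulting sequence therefore falls by at most one per slot, and only if $X_t=0$ and $U_t>x$. Its mean fall per slot is at most $(1-f)P$.

By stationarity, its mean rise equals its mean fall. The selected intervals are disjoint, so the brackets in (4) contribute at most $(1-f)P$ per slot.

For the last term, $C_u\le k-1$ gives $(C_u-x)^+\le(n-1)\mathbf 1\{C_u>x\}$. Moreover, $C_u$ is independent of the selection, and $\mathbb P(C_u>x)\le P$. Hence

$$\Omega\le(1-f)P+\lambda(n-1)P\le n(1-f)P. \qquad ∎$$

## Appendix C: Proof of Lemma 4

Fix the phase of the pattern, and write $\langle\cdot\rangle$ for the average over one period. Let $F_t(y)=\mathbb P(V_t\ge y)$, so $F_t(y)=1$ for $y\le0$. We must bound $D=\langle F_t(y_t)\rangle$.

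Fix $\ell\ge0$ and put $v_0=e^{-\ell}$. Define $\psi$ and $g$ on $[0,1]$ by

$$\psi'(v)=\frac1{\max\{v,v_0\}},\quad\psi(1)=0,\qquad g''=-(\psi')^2,\quad g(0)=g'(1)=0 .$$

Both functions are increasing and concave, and $e^{\psi}$ is convex. Also, $g(1)=\int_0^1v\,\psi'(v)^2\,dv=\ell+\frac12$.

**Step 1: balance.** The sum $\Phi_t=\sum_{y\ge1}g(F_t(y))$ is finite, because $g$ is Lipschitz and $\mathbb EV_t<\infty$. Define the Jensen gaps

$$\Delta_t(y)=g\big(\mathbb EF_t(y-X)\big)-\mathbb E\,g\big(F_t(y-X)\big)\ge0,\qquad \Delta_t=\sum_{y\ge1}\Delta_t(y).$$

For $y\ge1$, we have $F_{t+1}(y)=\mathbb EF_t(y+1-c_t-X)$. A data slot thus removes the first term of $\sum_{y\ge1}g(\mathbb EF_t(y-X))$, and that term is at most $g(1)$. In addition, $\sum_{y\ge1}\mathbb E\,g(F_t(y-X))=\Phi_t+\rho g(1)$. Therefore

$$\Phi_{t+1}-\Phi_t\ge\Delta_t-(1-c_t-\rho)g(1).$$

Averaging over a period gives

$$\langle\Delta_t\rangle\le\beta(\ell+\tfrac12).\tag{5}$$

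**Step 2: one gap.** Put $v=F_t(y-X)$, $\mu=\mathbb Ev$ and $u=\psi(v)-\psi(\mu)$. By Taylor's formula, $\Delta_t(y)=\mathbb EB$, where

$$B=\int_\mu^v(v-a)\psi'(a)^2\,da .$$

We have three estimates.

- If $u\ge0$, concavity of $\psi$ gives $(v-a)\psi'(a)\ge\psi(v)-\psi(a)$, so $B\ge u^2/2$.
- If $u<0$, convexity of $e^\psi$ gives $(a-v)\psi'(a)\ge1-e^{\psi(v)-\psi(a)}$, so $B\ge e^u-1-u$.
- If $v,\mu\ge v_0$, direct integration gives $B=e^u-1-u$ for either sign of $u$.

Now use $u^2/2\ge\Lambda u-\Lambda^2/2$ and $e^u-1-u\ge\Lambda u-h(\Lambda)$. When $u$ and $\Lambda$ have opposite signs, $B\ge0$ suffices. Since $\mathbb E\Lambda=0$,

$$\Delta_t(y)\ge\mathbb E\big[\Lambda\,\psi(F_t(y-X))\big]-\begin{cases}I,&F_t(y)\ge v_0,\\ I',&\text{otherwise.}\end{cases}\tag{6}$$

**Step 3: summing the gaps.** Let $j\ge0$ and $Y=j+M-1$. Since $\psi(F_t(y))=0$ for $y\le0$, telescoping gives

$$\sum_{y=1}^{Y}\mathbb E\big[\Lambda\,\psi(F_t(y-X))\big]=-\sum_{i=0}^{M-1}\mathbb E[\Lambda;X>i]\,\psi(F_t(Y-i))\ge-\delta\,\psi(F_t(j)).$$

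The inequality holds because the weights $\mathbb E[\Lambda;X>i]$ sum to $\delta$ and are nonnegative, as $\Lambda$ increases with $X$ and has mean zero.

Let $y^*$ be the first $y$ with $F_t(y)<v_0$. The tangent of $\psi$ at $v_0$ gives $-\psi(v)\ge\ell+1-v/v_0$. Sum (6) up to $Y$ and discard the remaining nonnegative gaps:

$$\Delta_t\ge\delta\Big(\ell+1-\frac{F_t(j)}{v_0}\Big)-Ij-(I'-I)(j-y^*)^+-I'M.\tag{7}$$

We claim that

$$\Delta_t\ge\delta\Big(\ell+r-\frac{F_t(y_t)}{v_0}\Big)-Iy_t-I'M.\tag{8}$$

If $y_t\le y^*$, take $j=y_t$ in (7). Otherwise, $j=y^*$ gives

$$\Delta_t\ge\delta\ell-Iy_t+I(y_t-y^*)-I'M.$$

Add $1-r$ times this inequality to $r$ times (7) with $j=y_t$. The terms in $y_t-y^*$ cancel, because $r(I'-I)=(1-r)I$. Since $r\le1$, (8) follows.

**Step 4: choice of $\ell$.** Average (8), apply (5) and divide by $\delta$. Using $\beta/\delta=1-\kappa$, $I/\delta=\theta\kappa$ and $I'=I/r$, we get

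$$De^{\ell}\ge\kappa\ell+r-\frac{1-\kappa}2-\theta\kappa\Big(K+\frac Mr\Big)=\kappa\,(\ell+1-\theta K+\log\gamma).$$

The choice $\ell=(\theta K-\log\gamma)^+$ gives $D\ge\kappa e^{-\ell}$. ∎

## Appendix D: Proof of Theorem 5

We use Kingman's inequality [11]. If $Y_i$ are i.i.d. and $\mathbb Ee^{aY_1}\le1$ for some $a>0$, then $\mathbb P(\sup_{n\ge0}\sum_{i=1}^nY_i\ge v)\le e^{-av}$ for all real $v$.

Put $k=J+1$, so that $\nu_t$ has average $ks$. A packet's decoding outcomes are independent of $V_t$. Lemma 1, Lemma 2 and Kingman's inequality give

$$P^\circ:=\frac{\mathcal L(c^\circ)}{1-q_M}\le\mathbb P_{c^\circ}(U_t>k-H_1)\le\mathbb P(\bar V_t>ks-H_1)\le e^{-\theta(ks-H_1)} .$$

The assumption $\mathcal D(c^\circ)\le1/2$ also gives $P^\circ\le1/2$.

Apply Lemma 1 and Lemma 4 with $y_t=\nu_t+H_0$. Since $H_0+H_1\le4MR$,

$$\frac{\mathcal L(c)}{1-q_M}\ge\kappa\min\{1,\gamma e^{-\theta(ks+H_0)}\}\ge\kappa\min\{2,\gamma e^{-4\theta MR}\}\,P^\circ .$$

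This proves the bound on $\mathcal L$. Adding $q_M$ and using $\Gamma\le1$ proves the bound on $\mathcal D$.

At the stability limit, $0<f\le s<1$. So the variance of the bounded variable $X$ tends to some $\sigma^2>0$, and $\theta\to0$. Expanding $\Lambda=\theta(X-s)+O(\theta^2)$ gives

$$\delta\sim\theta\sigma^2,\qquad I\sim I'\sim\theta^2\sigma^2/2.$$

Hence $r\to1$, $\kappa=I/(\theta\delta)\to1/2$ and $\gamma\to\sqrt e$. Thus $\Gamma\to\sqrt e/2$. ∎

## Appendix E: Proof of Theorem 6

**A dominating queue.** We bound the retransmissions by an independent Bernoulli stream, in the spirit of the ARQ comparison in [2]. Attach an independent uniform variable on $[0,1]$ to each slot. An $n$-th attempt in that slot fails when the variable is below $p_n$.

Let $E_t$ indicate that the variable of slot $t-R$ is below $p$. The $E_t$ are i.i.d. Bernoulli($p$) and independent of the arrivals. A retransmission can become pending in slot $t$ only if $E_t=1$. Put

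$$G_t=\sup_{u\le t}\{A[u,t)+E[u,t)+c[u,t)-(t-u)\}.$$

For the yielding rule, use the due times $c^\circ$ here and in (9).

By monotonicity of the queue recursion, $G_t$ bounds the number of ready transmissions left over from before slot $t$, including overdue control signals. Since $f+p+b<1$, this also gives the yielding rule a steady state. A packet arriving in slot $t$ waits at least $k$ slots only if

$$G_t+E[t,t+k)+c[t,t+k)\ge k.\tag{9}$$

In $c^\circ$ and $c^L$, control slots are at least $R$ apart, so $c[u,t+R)\le(t-u+2R-1)/R$. For $k=R$, (9) then implies

$$\sup_{u\le t}\big\{A[u,t)+E[u,t)-(1-\tfrac1R)(t-u)\big\}\ge\frac{(R-1)^2}R-E[t,t+R).$$

The two sides are independent. Kingman's inequality with $a=\log z$ gives

$$\mathbb P(\tau_{\rm w}\ge R)\le\eta\tag{10}$$

for periodic CS, for combs and for the yielding rule.

**Part 1.** A packet violates the target if its first $m$ attempts fail. It also does so if it succeeds at attempt $m$ and has $\tau_{\rm w}\ge1$. Its waiting delay is independent of its own decoding outcomes. By Lemma 1, these disjoint events have total probability $\mathcal D^*$.

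The proof that $\mathbb P(\tau_{\rm w}=0)=\pi_0$ also applies to the yielding rule, since its decision in slot $t$ does not depend on $A_t$.

**Part 2.** Call a retransmission *deferred* if it is not sent in the slot where it becomes pending. A violation not counted in $\mathcal D^*$ requires either a deferral or $\tau_{\rm w}>R$. At most one retransmission becomes pending per slot, so the yielding rule has no deferrals. Its bound follows from (10).

For the comb, call an *episode* a maximal run of slot boundaries across which some pending retransmission is carried. An episode can begin only when a retransmission becomes pending in a control slot. This is impossible if the slot $R$ earlier was also a control slot. So at most one episode begins per period.

No new packet starts during an episode, so by Lemma 1 it affects at most $R$ packets. A period contains $fL\xi$ arrivals on average. The fraction of packets with a deferral is therefore at most $R/(fL\xi)$.

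**Part 3, lower bound.** Let a packet arrive $jR$ slots before a control slot, where $1\le j\le m-1$. Suppose it has $\tau_{\rm w}=0$ and succeeds at attempt $m$. To be on time it would have to use that control slot, so it is late. It is not counted in $\mathcal D^*$. These $m-1$ phases are distinct, and each has probability $b$. It remains to show that $\mathbb P(\tau_{\rm w}\ge1)\le\varepsilon$ at each of them.

For a phase $i\in\{1,\dots,\xi-1\}$, let $\varepsilon_i=\mathbb P(G_t+E_t\ge1)$ with $t\equiv i\pmod\xi$. By (9), this bounds the probability of waiting at phase $i$. Since $c^\circ[t-n,t)=\lfloor(n+\xi-i)/\xi\rfloor$, the sequence $\varepsilon_i$ is nonincreasing. Rate conservation in the queue $G$ gives

$$b(1-f)\sum_{i=1}^{\xi-1}(1-\varepsilon_i)=1-f-p-b .$$

Hence $i\,\varepsilon_i\le\sum_{i'}\varepsilon_{i'}\le(1+\xi p)/(1-f)$. The relevant phases have $i\ge\xi-J$, so $\varepsilon_i\le\varepsilon$.

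**Part 3, upper bound.** By (10), it suffices to consider violations with $\tau_{\rm w}\le R-1$ that are not counted in $\mathcal D^*$. Such a packet, arriving in slot $t$, succeeds at some attempt $n\le m$.

No retransmission is pending at its first attempt, and slots $t,\dots,t+J$ contain at most one control slot, say $u$. From that attempt until $t+J$, every deferral therefore belongs to one episode beginning at $u$, which carries a single retransmission across each boundary. Nothing becomes pending in slot $u+R$, so the episode has ended by then.

Within its budget, the packet is thus deferred at most once, by one slot. If $n<m$, it finishes by slot $t+(R-1)+(m-2)R+1=t+J$ and is on time. So $n=m$, $\tau_{\rm w}=0$, and a deferral occurs.

Suppose the first deferral is in slot $t+jR$, where $1\le j\le m-1$. Nothing was carried over from slot $t+(j-1)R$. Hence $u=t+jR-i$ for some $0\le i<R$, and

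$$E_u=\dots=E_{t+jR-1}=1 .$$

These $i$ indicators use uniform variables different from those of the packet's first $j$ attempts. Its later attempts use fresh variables. Including the probability $b$ of the required phase, the pair $(j,i)$ contributes at most $b\,p^i\,w_m$. Summing over $j$ and $i$ gives at most $(m-1)b\,w_m/(1-p)$. ∎
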